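# When Synthetic Data Must Be Real: Limits of Calibrated Updates for Fair Federated Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server can try to reduce bias by adding the gradient of a fairness loss computed on synthetic data. The fairness guarantee of EquFL assumes that this gradient is uniformly within $\epsilon$ of the real one. We determine what this requires for logistic regression with two groups, when the group bit is a feature and synthetic records have binary groups and labels. For each label, an arbitrarily small patch of the set of models with equal group losses determines both groups' feature distributions, unless one is a translate of the other. Outside that case, the assumption for EquFL's equalized-odds loss, with any $\epsilon<2$, forces the synthetic dataset to contain every client record. The constant 2 is optimal. We then ask only that the synthetic data identify the disadvantaged group when the loss gap exceeds $\tau$, on a bounded open region containing a fair model. Take features in the unit ball of a fixed dimension $d$, and $N$ samples per group from two densities that are not translates. With high probability, $\Theta(\min\{N,\log^d(1/\tau)\})$ weighted synthetic records in that ball are necessary and sufficient.

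**Index Terms:** Federated learning, Fairness, Dataset condensation, Lower bounds

## I. Introduction

In federated learning (FL), clients train a shared model while keeping their records private [2]. This makes bias hard to correct, because the server cannot evaluate the model on each demographic group. Yu et al. [1] address the difficulty with EquFL. The server condenses early checkpoints into a small synthetic dataset, and adds the gradient of a fairness loss on that dataset to each later update.

Their fairness theorem [1, Theorem 2] links the two datasets through one hypothesis: the synthetic and real fairness gradients differ by less than $\epsilon$ at every model [1, Assumption 3]. For an average of smooth losses on a bounded region, a small random sample has this property. EquFL's group losses, however, are absolute values of differences between group averages. Their gradients reverse at the fair models, so the synthetic data must put the fair models in the right place. We ask how much of the real data this takes.

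**Our contribution:** For two-group logistic regression with the group bit as a feature, it takes all of the data. Unless the groups are translates of each other, the fair models determine the records. The dataset need not be generic, and its features may be discrete. The synthetic dataset may have any size and any positive weights, provided its groups and labels are binary.

**Theory:** We also prove a stable version for bounded features. Locating the fair models to tolerance $\tau$ determines each group's loss function to within a power of $\tau$. This gives the optimal size of a synthetic dataset that may err near the fair models.

In this setting, our results are the following.

- For the equalized-odds and calibration losses, the hypothesis with $\epsilon<2$ forces a copy of all the data on which the loss depends. The constant is sharp. A local version holds near every fair model.
- For the demographic-parity loss, $\epsilon<1/2$ forces a copy of each group's features, provided the two base rates are neither equal nor complementary.
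- For $N$ samples per group from two non-translate densities on the unit ball in fixed dimension $d$, tolerance $\tau$ costs $\Theta(\min\{N,\log^d(1/\tau)\})$ weighted records in that ball, with high probability.

## II. Preliminaries and Related Work

### A. Federated Learning with Calibrated Updates

Let $\mathcal F$ and $\mathcal F_{\rm syn}$ be a fairness loss evaluated on the pooled client data and on the synthetic data. Given client updates $g_i^t$ and an aggregation rule $\mathsf{GAR}$, EquFL sets
$$w^{t+1}=w^t-\eta_t\big(\gamma_t\nabla\mathcal F_{\rm syn}(w^t)+\mathsf{GAR}(g_1^t,\dots,g_n^t)\big).$$
For an open set $U$ of models, the *gradient condition* $\mathrm{GC}(U,\epsilon)$ is
$$\|\nabla\mathcal F_{\rm syn}(w)-\nabla\mathcal F(w)\|\le\epsilon\quad\text{for almost every }w\in U.$$
Assumption 3 of [1] implies it on the whole parameter space. All our losses are locally Lipschitz, so the condition makes $\mathcal F-\mathcal F_{\rm syn}$ an $\epsilon$-Lipschitz function on each ball in $U$.

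### B. Fairness Losses

A record consists of a group $A\in\{0,1\}$, further features $\xi\in\mathbb R^d$ and a label $Y\in\{0,1\}$. The model $w=(\beta,r,\theta)$ gives it the score $z=\beta+rA+\langle\theta,\xi\rangle$. Its cross-entropy loss is $\varphi((1-2Y)z)$, where $\varphi(z)=\log(1+e^z)$. Write $\sigma=\varphi'$.

Let $\Delta_y$ be the mean loss of group 0 minus that of group 1, among records with label $y$. Let $\Delta_*$ be the same difference over all records. With two groups, the equalized-odds, calibration and demographic-parity losses of [1] are
$$\mathcal F_{\rm EO}=|\Delta_0|+|\Delta_1|,\qquad \mathcal F_{\rm CAL}=|\Delta_1|,\qquad \mathcal F_{\rm DP}=|\Delta_*|.$$
We count the pair of groups once. Counting both orders doubles the EO and DP losses and their thresholds. A tilde marks a synthetic quantity.

### C. Synthetic Data and Its Limits

Trajectory matching [3] is the condensation method behind EquFL. Several recent methods design small datasets with fairness in mind [4]–[6]. Our lower bounds concern the dataset itself, so they apply however it is produced.

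The closest lower bound we know is that of Munteanu et al. [7]. It gives worst-case datasets on which preserving the logistic loss to relative error, at all models, takes nearly linearly many points. Our rigidity theorem covers every dataset outside one explicit class, uses an arbitrarily small set of models, and identifies the points.

As a function of $w$, a loss gap is a shallow network whose neurons are the records. Classical identifiability theorems recover a network from its input–output map [8], [9]. Here only a patch of the zero set is given. Fairness information is also known to leak sensitive attributes to an adversary who knows the other features [10], [11]. We assume no such knowledge.

Our upper bound uses standard moment matching, as in polynomial summaries for logistic regression [12]. The last step of the matching lower bound is the vanishing-polynomial argument from cubature theory [13]. The new step is to obtain the moments from the sign of the gap.

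## III. Our Method

### A. Overview

The fair models form a connected analytic surface, so a patch determines the whole surface. We follow it to very negative intercepts, where the loss expands in moment generating functions. The first term of the expansion gives the ratio of the two groups' generating functions. The second term separates them.

### B. The Fair Surface

A *pair* $P=(P_0,P_1)$ consists of two compactly supported probability measures on $\mathbb R^d$. It is *degenerate* if one measure is a translate of the other. Define
$$\Delta_P(w)=\int\varphi(\beta+\langle\theta,\xi\rangle)\,dP_0-\int\varphi(\beta+r+\langle\theta,\xi\rangle)\,dP_1 .$$
If $P^y$ is the pair of feature distributions among records with label $y$, then $\Delta_0(w)=\Delta_{P^0}(w)$ and $\Delta_1(w)=\Delta_{P^1}(-w)$.

The second integral increases from $0$ to $\infty$ in $r$, with derivative in $(0,1)$. By the implicit function theorem, the *fair surface* $V_P=\{\Delta_P=0\}$ is the graph $r=h_P(\beta,\theta)$ of a real-analytic function on $\mathbb R^{1+d}$. If all features have norm at most $\rho$, comparing scores gives
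$$|h_P(\beta,\theta)|\le2\rho\|\theta\|.\tag{1}$$

### C. Recovery of the Data from the Surface

For a compactly supported finite signed measure $\nu$, let $M_\nu(\theta)=\int e^{\langle\theta,\xi\rangle}d\nu$. This function determines $\nu$. Also let
$$G_\nu(s,\theta)=\int\log\big(1+se^{\langle\theta,\xi\rangle}\big)\,d\nu=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}M_\nu(k\theta)\,s^k,\tag{2}$$
where the series converges for small $|s|$. Abbreviate $M_a=M_{P_a}$, and put
$$R=M_0/M_1,\qquad Q(\theta)=R(\theta)^2-R(2\theta).$$

In the variables $s=e^\beta$ and $t=e^{\beta+r}$, the fair surface is $G_{P_0}(s,\theta)=G_{P_1}(t,\theta)$. Its solution $t=T(s,\theta)$ is analytic at $s=0$, because $M_1>0$. Comparing coefficients in (2) gives
$$T(s,\theta)=R(\theta)\,s+\frac{M_1(2\theta)Q(\theta)}{2M_1(\theta)}\,s^2+O(s^3).\tag{3}$$

Now take a second pair $\tilde P$, and restrict its gap to $V_P$:
$$E(s,\theta):=G_{\tilde P_0}(s,\theta)-G_{\tilde P_1}(T(s,\theta),\theta)=E_1(\theta)s+E_2(\theta)s^2+O(s^3).$$
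Equations (2) and (3) give
$$E_1=\tilde M_0-R\tilde M_1,\tag{4}$$
$$2E_2(\theta)=-\tilde M_0(2\theta)+R(\theta)^2\tilde M_1(2\theta)-Q(\theta)M_1(2\theta)\frac{\tilde M_1(\theta)}{M_1(\theta)}.$$
Add (4) evaluated at $2\theta$, and write $K=\tilde M_1/M_1$. We obtain the identity on which our main results rest:
$$2E_2(\theta)+E_1(2\theta)=Q(\theta)\,M_1(2\theta)\,\big(K(2\theta)-K(\theta)\big).\tag{5}$$

## IV. Theoretical Analysis

Theorems 2 and 3 use the following assumption. The other theorems are stated for pairs.

**Assumption 1.** The model is that of Section II-B. The real and synthetic datasets are finite and may carry positive weights. In each, $A$ and $Y$ are binary and all four combinations occur.

**Theorem 1.** *Let $P$ be a nondegenerate pair and $\tilde P$ any pair. If $\Delta_{\tilde P}$ vanishes on a nonempty relatively open subset of $V_P$, then $\tilde P=P$. If $P$ is instead degenerate, then $V_P$ is a hyperplane shared by all pairs with the same translation vector.*

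*Proof.* See Appendix A.

**Theorem 2.** *Under Assumption 1, let $\mathcal F=\mathcal F_{\rm EO}$ and $y\in\{0,1\}$, or let $\mathcal F=\mathcal F_{\rm CAL}$ and $y=1$. Suppose that $P^y$ is nondegenerate and $\tilde P^y\ne P^y$.*

*(a) $\mathrm{GC}(\mathbb R^{d+2},\epsilon)$ fails for every $\epsilon<2$. No larger constant is valid for all such datasets.*

*(b) If $\Delta_y(w^\circ)=0$, then $\mathrm{GC}(U,\epsilon)$ fails for every open $U\ni w^\circ$ and every $\epsilon<\|\nabla\Delta_y(w^\circ)\|$. This always applies to $w^\circ=0$ and $\epsilon<1/2$.*

*(c) Let $\mathcal F=\mathcal F_{\rm CAL}$, $\Delta_1(w^\circ)=0$ and $\langle\nabla\Delta_1(w^\circ),\nabla\tilde\Delta_1(w^\circ)\rangle>0$. Every neighborhood of $w^\circ$ contains a nonempty open set of models $w$ at which calibration increases the fairness loss. That is, for every aggregate $g$, every $\gamma>0$ and all sufficiently small $\eta>0$,*
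$$\mathcal F\big(w-\eta(\gamma\nabla\mathcal F_{\rm syn}(w)+g)\big)>\mathcal F(w-\eta g).$$

*Proof.* See Appendix B.

**Theorem 3.** *Under Assumption 1, let $\mathcal F=\mathcal F_{\rm DP}$. Suppose that the base rates $\pi_a=\Pr(Y=1\mid A=a)$ satisfy $\pi_0\notin\{\pi_1,1-\pi_1\}$. Let $\mathrm{GC}(U,\epsilon)$ hold, where $U$ contains a model $w^\circ$ with $\Delta_*(w^\circ)=0$ and $\|\nabla\Delta_*(w^\circ)\|>\epsilon$. Then each group has the same feature distribution and base rate in the two datasets. Such a $w^\circ$ exists if $U=\mathbb R^{d+2}$ and $\epsilon<1/2$.*

*Proof.* See Appendix C.

We next allow errors near the fair surface. Call $\tilde P$ *$\tau$-faithful* to $P$ on $U$ if
$$\Delta_P(w)\,\Delta_{\tilde P}(w)\ge0\quad\text{whenever }w\in U\text{ and }|\Delta_P(w)|>\tau.$$
This asks only that the synthetic data never name the wrong group as disadvantaged when the real gap exceeds $\tau$.

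**Assumption 2.** All measures, real and synthetic, are supported in the closed unit ball of $\mathbb R^d$. The pair $P^\circ$ is nondegenerate, and $U$ is a bounded open set that meets $V_{P^\circ}$.

Below, $c,C,\alpha$ are positive constants depending only on $d$, $P^\circ$ and $U$.

**Theorem 4.** *Under Assumption 2, $P^\circ$ has a weak neighborhood $\mathcal N$ with the following property. If $P\in\mathcal N$, $\tau\in[0,1]$ and $\tilde P$ is $\tau$-faithful to $P$ on $U$, then for $a=0,1$,*
$$\sup_{|\beta|,\|\theta\|\le1}\Big|\int\varphi(\beta+\langle\theta,\xi\rangle)\,d(\tilde P_a-P_a)\Big|\le C\tau^\alpha,$$
*and for every multi-index $j$,*
$$\Big|\int\xi^j\,d(\tilde P_a-P_a)\Big|\le C^{|j|}\tau^\alpha.\tag{6}$$

*Proof.* See Appendix D.

**Theorem 5.** *Under Assumption 2, suppose that $P_0^\circ$ and $P_1^\circ$ have densities. Let $P_a$ be the empirical measure of $N$ independent samples from $P_a^\circ$. Let $m(\tau)$ be the least total number of atoms in a finitely supported pair that is $\tau$-faithful to $P$ on $U$. With probability at least $1-Ce^{-cN}$, we have $m(0)=2N$ and, for all $\tau\in(0,1/2]$,*
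$$c\min\{N,\log^d(1/\tau)\}\le m(\tau)\le C\min\{N,\log^d(1/\tau)\}.$$
*The upper bound is met by a pair with $|\Delta_P-\Delta_{\tilde P}|+\|\nabla\Delta_P-\nabla\Delta_{\tilde P}\|\le\tau$ on $U$.*

*Proof.* See Appendix E.

**Remark.** In the setting of Theorem 2, a better condensation algorithm cannot deliver the hypothesis of [1] for small $\epsilon$ without reconstructing the records. Theorem 5 shows how to weaken the hypothesis. Applied to each label, its upper bound gives EO gradient error at most $2\tau$ on the bounded region, wherever both real gaps exceed $\tau$ in absolute value. Its lower bound shows that getting only the signs right already costs the same order of records.

## V. Discussion and Limitations

**Neural networks:** Consider a ReLU network with one hidden layer, biases and input $(A,\xi)$, on datasets as in Assumption 1. Under the nondegeneracy and base-rate conditions of Theorems 2 and 3, the gradient condition on the whole parameter space forces the same copies for every finite $\epsilon$.

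To see this, give one hidden unit incoming weights $(r,\theta)/L$, bias $1+\beta/L$ and outgoing weight $L$. Set the output bias to $-L$ and the other outgoing weights to zero. For $\|w\|<1$ and large $L$, this unit is active on every real and synthetic record, so the network computes the linear score. The linear model then satisfies the gradient condition on the unit ball with error $\epsilon/L$. Apply Theorem 2(b) or Theorem 3 at $w^\circ=0$, where $\partial_\beta\Delta_*(0)=\pi_1-\pi_0\neq0$.

**Smooth fairness losses:** Suppose that $|\Delta_P|$ is replaced by $\Delta_P^2$. Both $\partial_r\Delta_P$ and $\partial_r\Delta_{\tilde P}$ are at most $-c$ on $U$. Where the gaps have opposite signs, the gradient error is therefore at least $2c|\Delta_P|$. Thus $\mathrm{GC}(U,\epsilon)$ implies $O(\epsilon)$-faithfulness. In the setting of Theorem 5, the optimal size for this loss is $\Theta(\min\{N,\log^d(1/\epsilon)\})$ for small $\epsilon$.

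**Role of cross-entropy:** The absolute value alone does not cause rigidity. With a squared prediction loss, $O(d^2)$ weighted records reproduce the gap exactly. With an exponential loss, convolving both groups with the same bounded noise leaves the fair surface unchanged.

**Privacy:** Suppose that an $(\varepsilon_0,\delta_0)$-differentially private procedure meets the global EO gradient condition with $\epsilon<2$, with probability at least $p$ on every nondegenerate dataset. Then $p\le\delta_0$. Indeed, fix such a dataset and move one record to infinitely many nearby positions. The events that the output copies these neighbors are disjoint, so their probabilities on the original dataset tend to zero. The privacy inequality gives the claim.

**Limitations:** The proof in [1] uses the gradient condition only at the iterates. Our results do not exclude a useful run that stays away from the fair surface, and they do not contradict the experiments in [1]. We do not treat fractional synthetic group features, more than two groups, or the consistency loss. The constants in Theorems 4 and 5 depend on the dimension. The upper bound in Theorem 5 is built from the real data, and we do not claim that trajectory matching finds it.

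## VI. Conclusion

For two-group logistic regression with the group bit as a feature, the fair models determine the data unless the groups are translates. A uniformly accurate synthetic gradient for EquFL's equalized-odds loss therefore requires the clients' own records. Exempting gaps below $\tau$ restores compression. For samples from non-translate densities on a ball of fixed dimension, the optimal size is $\Theta(\min\{N,\log^d(1/\tau)\})$.

## Appendix

The lemmas used below are collected in Appendix F.

### A. Proof of Theorem 1

The function $\Delta_{\tilde P}(\beta,h_P(\beta,\theta),\theta)$ is analytic on $\mathbb R^{1+d}$ and vanishes on an open set. Hence $E\equiv0$, and so $E_1=E_2=0$.

By Lemma 1, the analytic function $Q$ is not identically zero. Identity (5) then gives $K(2\theta)=K(\theta)$ on a dense set, and hence everywhere. Therefore
$$K(\theta)=\lim_{k\to\infty}K(2^{-k}\theta)=K(0)=1.$$
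Thus $\tilde M_1=M_1$, and (4) gives $\tilde M_0=M_0$. So $\tilde P=P$.

If $P_0$ is the translate of $P_1$ by $b$, strict monotonicity of $\varphi$ gives $V_P=\{r=\langle\theta,b\rangle\}$. ∎

### B. Proof of Theorem 2

In (a) and (b), replace $w$ by $-w$ if $y=1$. The gap under study is then $\Delta_P(w)$ with $P=P^y$. The other gap, if present, is $\Delta_{P'}(-w)$ with $P'=P^{1-y}$.

**Part (a).** By Theorem 1, the analytic functions $h_P$ and $h_{\tilde P}$ differ on a dense set. Choose points $(\beta,\theta)$ in that set with $\beta\to\infty$ and $\|\theta\|\le1$. Choose $r$ strictly between the two values. Then $\Delta_P$ and $\Delta_{\tilde P}$ have opposite signs on a neighborhood of each chosen model.

By (1), $r$ stays bounded, so all scores tend to $+\infty$. The $r$-derivatives of $\Delta_P$ and $\Delta_{\tilde P}$ tend to $-1$. Those of the other label's gaps tend to $0$. Hence the essential supremum of $|\partial_r(\mathcal F-\mathcal F_{\rm syn})|$ is at least 2.

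For sharpness, copy the other label's records exactly. With $e$ a unit vector and $N\ge2$, take
$$P_0=\tilde P_0=\tilde P_1=\delta_0,\qquad P_1=(1-1/N)\delta_0+\delta_e/N.$$
Each of the two gaps has a gradient of the form $(a-b,-b,v)$. Here $a=\sigma(\beta)$, $b$ is the mean of $\sigma$ over the scores of group 1, and $\|v\|\le1/N$. The two gradients differ by at most $\sqrt3/N$, which bounds the error where the signs agree.

Where the signs are opposite, one gap is positive. Since $\sigma=1-e^{-\varphi}$, Jensen's inequality gives $0\le b\le a\le1$ for that gap. Its gradient thus has norm at most $1+1/N$. The error is at most $2(1+1/N)+\sqrt3/N$, which tends to 2.

**Part (b).** Suppose that the condition holds. Take $w\in V_P\cap U$ close enough to $w^\circ$ that $\|\nabla\Delta_P(w)\|>\epsilon$. Let $u$ be the unit vector along $\nabla\Delta_P(w)$, and define
$$Df=\lim_{\eta\downarrow0}\frac{f(w+\eta u)+f(w-\eta u)-2f(w)}{2\eta}.$$
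For a smooth function $f$, we have $D|f|=|\langle\nabla f(w),u\rangle|$ if $f(w)=0$, and $D|f|=0$ otherwise. So $D\mathcal F>\epsilon$. The Lipschitz bound gives $|D\mathcal F-D\mathcal F_{\rm syn}|\le\epsilon$. Hence some synthetic gap vanishes at $w$.

The product of the synthetic gaps therefore vanishes on a patch of $V_P$. By analyticity, one factor vanishes on all of $V_P$. Theorem 1 excludes $\Delta_{\tilde P}$, so that factor is $\Delta_{\tilde P'}(-w)$.

Fix $\theta$ and let $\beta\to-\infty$ along $V_P$. By (3), $r\to\log R(\theta)$. Since $\varphi(-z)=-z+o(1)$ as $z\to-\infty$, we obtain
$$0=\log R(\theta)+\Big\langle\theta,\int\xi\,d(\tilde P_1'-\tilde P_0')\Big\rangle.$$
So $\log R$ is linear, contrary to Lemma 1. Finally, $\Delta_P(0)=0$ and $\partial_r\Delta_P(0)=-1/2$.

**Part (c).** By Theorem 1, there are points arbitrarily near $w^\circ$ with $\Delta_1=0$ and $\tilde\Delta_1\ne0$. The gap $\Delta_1$ changes sign there. So there are open sets arbitrarily near $w^\circ$ on which $\Delta_1\tilde\Delta_1<0$ and $\langle\nabla\Delta_1,\nabla\tilde\Delta_1\rangle>0$. At each point of such a set, the left side of the claimed inequality minus the right side is
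$$\eta\gamma\langle\nabla\Delta_1,\nabla\tilde\Delta_1\rangle+O(\eta^2),$$
which is positive for small $\eta$. ∎

### C. Proof of Theorem 3

Put $b_0=\beta$ and $b_1=\beta+r$, and let $\Pi_a$ be the feature distribution of group $a$. Then $\Delta_*=\ell_0(b_0,\theta)-\ell_1(b_1,\theta)$, where
$$\ell_a(b,\theta)=\int\varphi(b+\langle\theta,\xi\rangle)\,d\Pi_a-\pi_ab-\langle\theta,\mathbb E[Y\xi\mid A=a]\rangle.$$
As a function of $b$, each $\ell_a$ has positive second derivative and tends to infinity in both directions.

Near $w^\circ$, the set $\{\Delta_*=0\}$ is an analytic manifold of dimension $d+1$. The argument with $D$ in Appendix B shows that $\tilde\Delta_*$ vanishes on a patch of it. For each $\theta$, only finitely many points of $\{\Delta_*=0\}$ have $\partial_b\ell_0=0$ or $\partial_b\ell_1=0$. By the constant rank theorem, the projection of the patch to $\theta$ has an infinite fiber. So the patch contains a point where both derivatives are nonzero. Let $-\varsigma_a\in\{\pm1\}$ be their signs there.

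Let $b_a(u,\theta)$ be the solution of $\ell_a(b,\theta)=u$ at which the derivative has sign $-\varsigma_a$. Both solutions are analytic on the connected open set $\{u>\max_a\min_b\ell_a(b,\theta)\}$. Hence $\tilde\Delta_*$ vanishes on the whole sheet that they parametrize.

Set $s_a=e^{\varsigma_ab_a}$, which tends to $0$ as $u\to\infty$. Set $p_a=\pi_a$ if $\varsigma_a=1$, and $p_a=1-\pi_a$ otherwise. Using $\varphi(z)=z+\varphi(-z)$,
$$u=\ell_a=-p_a\log s_a+G_{\Pi_a}(s_a,\varsigma_a\theta)+(\text{a linear function of }\theta).$$
For fixed $\theta$, it follows that $s_a$ has order $e^{-u/p_a}$. The hypothesis gives $p_0\ne p_1$. By symmetry assume $p_0>p_1$, so that $s_1=o(s_0)$.

The synthetic losses $\tilde\ell_a$ have the same form, with $\tilde p_a$ and $\tilde\Pi_a$. Put $\lambda_a=\tilde p_a/p_a$ and $\nu_a=\tilde\Pi_a-\lambda_a\Pi_a$. On the sheet, for some fixed vector $v$,
$$0=\tilde\Delta_*=(\lambda_0-\lambda_1)u+\langle v,\theta\rangle+G_{\nu_0}(s_0,\varsigma_0\theta)-G_{\nu_1}(s_1,\varsigma_1\theta).$$
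Letting $u\to\infty$ gives $\lambda_0=\lambda_1$ and $v=0$. Dividing by $s_0$ and taking the limit gives $M_{\nu_0}\equiv0$, so $\nu_0=0$. Dividing by $s_1$ then gives $\nu_1=0$. Comparing total masses gives $\lambda_a=1$. Thus $\tilde\Pi_a=\Pi_a$ and $\tilde\pi_a=\pi_a$.

For the last claim, $\{\Delta_*=0\}$ contains sheets with $b_1\to-\infty$ and with $b_1\to\infty$. Along them, $|\partial_r\Delta_*|$ tends to $\pi_1$ and $1-\pi_1$ respectively. One of these is at least $1/2$. ∎

### D. Proof of Theorem 4

Call a quantity *small* if its absolute value is at most $C\tau^\alpha$, uniformly over $P\in\mathcal N$ and faithful $\tilde P$. We change $C$ and $\alpha$, and shrink $\mathcal N$, finitely many times. We may assume that $\tau$ is below a fixed constant, since larger values are covered by increasing $C$. We may also assume $\tau>0$, since the case $\tau=0$ follows by taking limits.

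Write $\nu_a=\tilde P_a-P_a$. By equicontinuity, $M_a$, $\Delta_P$ and $h_P$ depend weakly continuously on $P$, uniformly on compact sets.

**Step 1: $E$ is small on a real ball.** There are a fixed ball $B$ of points $(s,\theta)$ with $s=e^\beta>0$, and a number $u_0>0$, such that
$$(\beta,h_P(\beta,\theta)+u,\theta)\in U\qquad\text{for }(s,\theta)\in B,\ |u|\le u_0,\ P\in\mathcal N.$$
On $U$ we have $\partial_r\Delta_P\le-c$. Faithfulness at $u=\pm2\tau/c$ forces a zero of $\Delta_{\tilde P}$ between these two models. Since $|\partial_r\Delta_{\tilde P}|\le1$, we get $|E|\le2\tau/c$ on $B$.

**Step 2: $E$ is small near $s=0$.** Fix any set $X=[0,s_1]\times\{\|\theta\|\le\rho\}$ containing $B$. For probability measures $\nu$ on the unit ball, the functions $G_\nu$ are holomorphic and uniformly bounded on a common complex neighborhood of any compact subset of $[0,\infty)\times\mathbb R^d$.

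On $X$, (1) gives $0\le T\le s_1e^{2\rho}$, and $\partial_tG_{P_1}(T,\theta)$ has a uniform positive lower bound. The holomorphic implicit function theorem thus extends $T$, with a uniform bound, to complex balls of a fixed radius around the points of $X$. These extensions agree on $X$, so they agree on overlaps. After we reduce the radius, $E$ is holomorphic and uniformly bounded on a fixed convex neighborhood of $X$.

By Lemma 2, $E$ is small for real $\|\theta\|\le\rho$ and complex $|s|\le s_*$, where $s_*>0$ depends on $\rho$. By Cauchy's estimate, $E_1$ and $E_2$ are small on every fixed real ball.

**Step 3: $M_{\nu_a}$ is small on every fixed real ball.** By Lemma 1 and continuity, $|Q|\ge c$ on some fixed real ball for all $P\in\mathcal N$. By (5), the entire function
$$J(\theta)=\tilde M_1(2\theta)M_1(\theta)-\tilde M_1(\theta)M_1(2\theta)$$
is small on that ball. It is uniformly bounded on complex balls. Lemma 2 and Cauchy's estimate make $\nabla J$ small on every fixed ball.

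Since $J(0)=0$, on a fixed real ball we have
$$|K(2\theta)-K(\theta)|=\frac{|J(\theta)|}{M_1(\theta)M_1(2\theta)}\le C\tau^\alpha\|\theta\|.$$
Summing over $\theta/2,\theta/4,\dots$ shows that $K-1$ is small. So $M_{\nu_1}=M_1(K-1)$ is small, and so is $M_{\nu_0}=E_1+RM_{\nu_1}$.

**Step 4: a bound along whole rays.** The series (2) involves $M_{\nu_a}(k\theta)$ for all $k$, so Step 3 is not enough. We transfer bounds between the two groups at two different scales, gaining an exponential factor each time. The transfer uses
$$E(s,\theta)=G_{\nu_0}(s,\theta)-G_{\nu_1}(T(s,\theta),\theta).\tag{7}$$

For $P^\circ$ we have $Q\not\equiv0$. Hence $\lambda^{-1}\log R(\lambda e)$ is nonconstant in $\lambda>0$ for some unit vector $e$. By continuity, there are $p\in\mathbb R$, $\delta>0$, compact intervals $I_+,I_-\subset(0,\infty)$ of positive length, and a nonempty relatively open set $\Sigma$ of unit vectors such that, for $e\in\Sigma$ and $P\in\mathcal N$,
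$$R(\lambda e)\ge \exp((p+3\delta)\lambda)\ \text{ on }I_+,\qquad R(\lambda e)\le \exp((p-3\delta)\lambda)\ \text{ on }I_-.\tag{8}$$

Take a large constant $H_0$ and put $H_1=H_0-p$, with both at least 1. Fix $e\in\Sigma$ and define
$$S=\max_a\sup_{z\ge0}|M_{\nu_a}(ze)|\exp(-H_az).$$
The support assumption gives $S\le2$. For $\lambda\in I_+\cup I_-$, the series (2) gives
$$|G_{\nu_a}(s,\lambda e)|\le CS\qquad\text{if }|s|\le \exp(-(H_a+\delta)\lambda).\tag{9}$$

By Step 2, $T(s,\lambda e)=Rs(1+O(s))$ uniformly, and its local inverse is $tR^{-1}(1+O(t))$. Choose $H_0$ so large that, on the discs below, the inverse exists, the relevant values of $s$ satisfy $|s|\le s_*$, and both factors $1+O(\cdot)$ have modulus at most $\exp(\delta\lambda)$. Then (8) has two consequences.

- If $\lambda\in I_-$ and $|s|\le\exp(-(H_0-\delta)\lambda)$, then $|T(s,\lambda e)|\le\exp(-(H_1+\delta)\lambda)$.
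- If $\lambda\in I_+$ and $|t|\le\exp(-(H_1-\delta)\lambda)$, then $t=T(s,\lambda e)$ for some $|s|\le\exp(-(H_0+\delta)\lambda)$.

Combine these with (7) and (9). On the larger disc of radius $\exp(-(H_a-\delta)\lambda)$ we obtain
$$|G_{\nu_a}(\cdot,\lambda e)|\le C(S+\tau^\alpha),$$
where $\lambda\in I_-$ for $a=0$ and $\lambda\in I_+$ for $a=1$. Cauchy's estimate for the $k$th coefficient in (2) gives, with $z=k\lambda$,
$$|M_{\nu_a}(ze)|\exp(-H_az)\le Cz\exp(-\delta z)\,(S+\tau^\alpha).$$

Every sufficiently large $z$ is an integer multiple of a point of $I_-$, and also of a point of $I_+$. So there is a constant $Z$ such that the left side is at most $(S+\tau^\alpha)/2$ for all $z\ge Z$. For $z\le Z$ it is small by Step 3. Therefore
$$S\le\max\{C\tau^\alpha,(S+\tau^\alpha)/2\},$$
and $S$ is small, uniformly in $e\in\Sigma$.

**Step 5: losses and moments.** Let $f_a(\beta,\theta)=\int\varphi(\beta+\langle\theta,\xi\rangle)\,d\nu_a$. By (9), $f_a$ is small on a fixed real ball in $\mathbb R^{1+d}$. It is holomorphic on the tube $|\mathrm{Im}\,\beta|+\|\mathrm{Im}\,\theta\|<\pi$, and uniformly bounded on its compact subsets. By Lemma 2, it is small on each such subset. This proves the first claim.

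Take $\beta=i$, the imaginary unit. For $k=|j|\ge1$, the coefficient of $\theta^j$ in $f_a(i,\theta)$ is $\frac{\varphi^{(k)}(i)}{j!}\int\xi^jd\nu_a$. Cauchy's estimate on the polydisc of radius $d^{-1/2}$ bounds it by $Cd^{k/2}\tau^\alpha$.

We have $\varphi'(i)\ne0$. For $k\ge2$, the expansion $\varphi''(z)=-\sum_{l\text{ odd}}(z-i\pi l)^{-2}$ gives
$$\frac{|\varphi^{(k)}(i)|}{(k-1)!}=\Big|\sum_{l\text{ odd}}(1-\pi l)^{-k}\Big|\ge(\pi-1)^{-k}-(\pi+1)^{-k}\ge\tfrac12(\pi-1)^{-k}.$$
Here the terms are all positive for even $k$. For odd $k$ they alternate in sign when ordered by size. Since $j!\le k!$, inequality (6) follows. ∎

### E. Proof of Theorem 5

**Upper bound.** The pair $P$ itself has at most $2N$ atoms. Alternatively, Carathéodory's theorem gives a weighted subset of each group, of size at most $\binom{k+d}{d}$, with the same moments up to degree $k$.

Scores lie in a bounded interval for $w\in U$. Since $\varphi$ and $\sigma$ are analytic near that interval, polynomials of degree $k-1$ approximate both on it within $Ce^{-ck}$. Hence the gaps and their gradients agree within $Ce^{-ck}$ on $U$. Take $k=\lceil C\log(1/\tau)\rceil$.

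**Lower bound.** Let $c_1>0$ be a small constant. With probability at least $1-Ce^{-cN}$, the samples are distinct and both of the following hold.

1. $P\in\mathcal N$. This follows from Hoeffding's inequality, since $\mathcal N$ contains a neighborhood defined by finitely many bounded test functions.
2. $|P_0(W)-P_0^\circ(W)|\le1/4$ for every set $W=\{|q|\le u\}$, where $q$ is a polynomial of degree at most $k$ and $\binom{k+d}{d}\le c_1N$. These sets have VC dimension $O(c_1N)$, so this follows from Lemma 4.

On this event, Theorem 4 with $\tau=0$ matches all moments. So $\tilde P=P$ and $m(0)=2N$.

Now let $\tilde P$ be $\tau$-faithful with $m$ atoms. If $(d+1)m>c_1N$, we are done. Otherwise, let $k\ge1$ be least with $\binom{k+d}{d}>m$. Minimality gives
$$\frac{k^d}{d!}\le m,\qquad\binom{k+d}{d}\le(d+1)m\le c_1N.$$
By counting dimensions, some nonzero polynomial $q$ of degree at most $k$ vanishes on the support of $\tilde P_0$. Scale it so that $\max|q|=1$ on the unit ball.

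Because $P_0^\circ$ has a density, there is $\omega>0$ such that every set of $P_0^\circ$-mass at least $1/4$ fills at least a fraction $\omega$ of the ball. Put $b=\omega/(8d)$. By Lemma 3, the set $\{|q|\le b^k\}$ has $P_0^\circ$-mass below $1/4$. Its $P_0$-mass is therefore at most $1/2$, and
$$\int q^2\,d(P_0-\tilde P_0)\ge b^{2k}/2.$$

Expanding $q$ in tensor Chebyshev polynomials on an inscribed cube shows that the absolute values of its monomial coefficients sum to at most $C^k$. By (6), the left side above is thus at most $C^k\tau^\alpha$, for a larger $C$. Hence $k\ge c\log(1/\tau)$, and $m\ge k^d/d!\ge c\log^d(1/\tau)$. ∎

### F. Technical Lemmas

**Lemma 1.** *The following are equivalent: $P$ is degenerate; $\log R$ is linear; $Q\equiv0$.*

*Proof.* The measure $P_0$ is the translate of $P_1$ by $b$ exactly when $R(\theta)=e^{\langle\theta,b\rangle}$, and then $Q\equiv0$. Conversely, if $Q\equiv0$, then $\log R(\theta)=2^k\log R(2^{-k}\theta)$ for all $k$. Since $R(0)=1$, the right side tends to $\langle\nabla\log R(0),\theta\rangle$. ∎

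The remaining lemmas are classical.

**Lemma 2** (two-constants theorem; see [14]). *Let $\Omega\subset\mathbb C^n$ be bounded, open and connected. Let $B\subset\Omega\cap\mathbb R^n$ be a real ball of positive radius, and let $X\subset\Omega$ be compact. There are $C,\alpha>0$ such that every holomorphic $f$ on $\Omega$ with $|f|\le1$ satisfies $\sup_X|f|\le C(\sup_B|f|)^\alpha$.*

**Lemma 3** (Remez inequality [15]). *Let $W$ be a measurable subset filling a fraction $\omega>0$ of a convex body $B\subset\mathbb R^d$. Every polynomial $q$ of degree at most $k$ satisfies $\sup_B|q|\le(4d/\omega)^k\sup_W|q|$.*

**Lemma 4** (VC inequality [16]). *Consider a class of sets of VC dimension at most $v$, and $N\ge v\ge1$ independent samples from one distribution. The probability that the empirical and true masses of some set in the class differ by more than $u$ is at most $8(eN/v)^v\exp(-Nu^2/32)$.*
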